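# Almost-Polynomial Inapproximability of the Pickup and Delivery Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pickup and delivery problem with time windows (PDPTW) requires the two stops of each request to be served by the same vehicle. This paper shows that, for some constant $c>0$, it is NP-hard to approximate the PDPTW with $n$ requests within a factor $n^{c/\log\log n}$. The result applies to fleet size, to distance, and to the elementary and non-elementary set partitioning bounds. It holds on a line, with fixed service times, no binding capacity and an unlimited fleet. If NP is not contained in subexponential time, the factor rises to $n^{c/\log\log\log n}$. Unless P = NP, every lower bound computable in polynomial time falls short of the set partitioning bound by a factor $n^{c/\log\log n}$ on some instances. The proof identifies routes with strategies in a two-prover game with many rounds, and constructs such a game for NP with logarithmic communication and almost polynomially small error.

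**Keywords.** Pickup and delivery, column generation, lower bounds, hardness of approximation, two-prover games.

## 1 Introduction

An instance of the Pickup and Delivery Problem with Time Windows (PDPTW) consists of $n$ requests, each with an origin, a destination and a time window at both. One vehicle must visit the origin and later the destination. The goal is to serve all requests with as few vehicles, or as little travel, as possible. We assume an unlimited fleet, so feasible solutions are easy to find and only their quality is at issue.

Leading exact algorithms for the PDPTW use a set partitioning formulation whose columns are routes (Dumas et al., 1991; Ropke and Cordeau, 2008). Ropke and Cordeau found its bounds to be much stronger than those of branch-and-cut, which sometimes accounted for a single vehicle where three or four were needed. This strength is expensive. Both of their pricing problems are strongly NP-hard, and on loosely constrained instances even the root bound was often out of reach. They also called for inequalities that raise the number of vehicles in fractional solutions. These findings lead to a basic question: can any tractable relaxation, cutting plane scheme or pricing heuristic be guaranteed to come close to the set partitioning bound?

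Without pairing there are positive results. If service times are fixed and capacity is ignored, minimizing the fleet is a network flow problem (Dantzig and Fulkerson, 1954). With general windows in a metric space, the largest number of customers that one uncapacitated vehicle can visit is approximable within $O(\log^2 n)$ (Bansal et al., 2004).

Less is known with pairing. Beerenwinkel et al. (2015) proved that it is NP-complete to cover given pairs of nodes of an acyclic digraph by three paths. The closest inapproximability result is due to Zhao and Xiao (2026) and concerns the capacitated dial-a-ride problem with symmetric distances and no time windows. They exclude a ratio $x^{1/(\log\log x)^{O(1)}}$, where $x$ is the capacity or the number of locations, under the Exponential Time Hypothesis, and every ratio $x^{o(1)}$ under a gap version of it. Recent preprints report that this hypothesis is false (see Brunner et al., 2026), which makes results under weaker assumptions important.

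Hardness results under P ≠ NP often start from Label Cover, that is, from two-prover games with one round. To our knowledge, Label Cover is only known to be NP-hard within polylogarithmic factors (Moshkovitz and Raz, 2010; Dinur and Steurer, 2014). Parallel repetition (Raz, 1998) gives a factor $2^{\log^{1-\varepsilon}n}$ with a quasi-polynomial reduction, and $n^{c/\log\log n}$ with a subexponential one. Our results therefore need a different starting point.

This paper makes three contributions. First, we show that routes on a line can represent the strategies of two provers in a game with any number of rounds. The pickups play one prover and the deliveries play the other. Second, we construct such a game for 3-coloring an $N$-vertex graph, with $O(\log\log N)$ rounds, $O(\log N)$ bits of randomness and communication, and error $N^{-c/\log\log N}$. Third, we deduce that the PDPTW and its set partitioning bounds are NP-hard to approximate within $n^{c/\log\log n}$, and we prove a corresponding gap for pricing. Unless P = NP, the question above thus has a negative answer in the worst case.

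Several ingredients come from earlier work on probabilistically checkable proofs. We create one request per accepted transcript, as Feige et al. (1996) create one vertex, and we randomize the honest provers to obtain a covering, as do Feige and Kilian (1998). The degree reduction follows Dinur et al. (2011). Its analysis uses the distributional soundness of Dinur et al. (2015), whose proofs make $O(\log\log N)$ queries, each to a separate prover, and have error $N^{-1/(\log\log N)^{O(1)}}$. Arnon et al. (2023) use a related recursion for interactive oracle proofs. The algebraic encoding of coloring follows Ben-Sasson and Sudan (2008) and Amireddy et al. (2025), and we divide out known values as in Ben-Sasson et al. (2020). The new feature of our game is that two provers suffice for the whole recursion, because they exchange roles at each level.

Section 2 introduces the formulations and states the main theorem. Section 3 turns games into routing instances. Section 4 proves a decoding lemma, which Section 5 uses to analyze the game. Consequences are derived in Section 6, and Section 7 concludes.

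## 2 Mathematical Formulation

This section defines the instances and bounds under study and then states the main result. Unless written as $\ln$, logarithms have base two.

### 2.1 Notation

Request $i\in\{1,\dots,n\}$ has pickup node $i$ and delivery node $n+i$. Nodes $0$ and $2n+1$ are the origin and destination depots. A *route* is an elementary path from $0$ to $2n+1$ that serves a nonempty set of requests and visits each pickup before its delivery. It is *feasible* if it respects the time windows and the capacity $Q$. Waiting is allowed, and travel times and costs satisfy the triangle inequality. The cost $c_\rho$ of a route $\rho$ is its length under the *distance objective* and is $1$ under the *fleet objective*.

In a *line instance*, each node $i$ has an integer position $X(i)$ and an integer time $T(i)$. Both depots are at position $0$, the planning horizon runs from $T(0)=0$ to $T(2n+1)$, and every other node $i$ must be served exactly at time $T(i)$. Service is instantaneous, and both the length and the travel time of arc $(i,j)$ equal $|X(j)-X(i)|$. All loads are $1$ and $Q=n$. We write

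$$i\preceq j\quad\text{if}\quad |X(j)-X(i)|\le T(j)-T(i). \tag{1}$$

This relation is transitive, and a route is feasible exactly when all its arcs satisfy it. A route is *feasible at speed $\sigma$* if it is feasible after all travel times are divided by $\sigma$.

### 2.2 Set partitioning bounds

Let $\Omega$ be the set of feasible routes, and let $a_{i\rho}$ count the visits of route $\rho$ to pickup $i$. The set partitioning relaxation is

$$z_1=\min\Big\{\sum_{\rho\in\Omega}c_\rho\lambda_\rho:\ \sum_{\rho\in\Omega}a_{i\rho}\lambda_\rho=1\ \ (i=1,\dots,n),\ \ \lambda\ge0\Big\}. \tag{2}$$

Requiring $\lambda$ to be integral gives the optimal value $z^*$. Given dual values $\pi_i$, the *pricing problem* asks for a feasible route whose *prize* $\sum_i a_{i\rho}\pi_i$ exceeds its cost.

The non-elementary bound $z_2$ is obtained by also admitting paths that pick up a request again after delivering it. The bounds $z_1$ and $z_2$ correspond to the subproblems SP1 and SP2 of Ropke and Cordeau (2008). Deleting a request from a feasible route preserves feasibility and does not raise its cost. The set covering analysis of Chvátal (1979) therefore gives

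$$z_2\le z_1\le z^*\le(1+\ln n)\,z_1. \tag{3}$$

### 2.3 Main result

**Theorem 1.** There is a deterministic reduction that maps a graph $G$ with $N$ vertices, $N$ sufficiently large, to a line instance with $n\ge N$ requests and positive integers $K$, $R$ and $\Gamma$ with the following properties.

1. We have $R\le n^4$ and $T(2n+1)=7R$. Every pickup $i$ and every delivery $j$ have positions in $[R,2R)$ and satisfy $T(i)<T(j)$ and $0\preceq i\preceq j\preceq 2n+1$.
2. If $G$ is 3-colorable, the requests can be partitioned among $K$ feasible routes with $n/K$ requests each.
3. If $G$ is not 3-colorable, every route that is feasible at speed $\Gamma$ serves at most $n/(K\Gamma)$ requests.

For an absolute constant $c_0>0$, the reduction can be made to run

- (a) in time polynomial in $N$, with $\Gamma\ge n^{c_0/\log\log n}$, or
- (b) in time $2^{O(N^\varepsilon)}$ for any fixed $\varepsilon>0$, with $\Gamma\ge n^{c_0/\log\log\log n}$.

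The next three sections prove this theorem.

## 3 Routes as Strategies in a Two-Prover Game

We first describe games in a form suited to routing. Fix an alphabet of $q\ge2$ symbols. The conversation of each of two provers, numbered $0$ and $1$, is a word of length $\Lambda$. For each prover, the positions $1,\dots,\Lambda$ are divided in advance into *question positions* and *answer positions*. Shorter conversations are padded with constant questions.

A game has a finite set of *seeds*, and each seed determines all question symbols of both words. A *play* is a seed together with a choice of all answer symbols. The rules declare some plays *accepted*. A *strategy* gives each answer symbol of a prover as a function of the earlier question symbols in that prover's own word. A pair of strategies thus *produces* one play for each seed.

The following construction records questions in time and answers in space.

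**Proposition 1.** Let $\mathcal A$ be a nonempty set of plays and let $R=q^{2\Lambda}$. In time polynomial in $|\mathcal A|$, $\Lambda$ and $\log q$, one can construct a line instance with one request per play of $\mathcal A$ that satisfies property 1 of Theorem 1, except possibly $R\le n^4$. For every nonempty $S\subseteq\mathcal A$, the following are equivalent:

- (i) one pair of strategies produces all plays of $S$;
- (ii) $S$ is the request set of a feasible route;
- (iii) $S$ is the request set of a route that is feasible at speed $q$.

**Proof.** Identify the alphabet with $\{0,\dots,q-1\}$. For a word $w$ of either prover, put

$$T_w=\sum_{j\text{ question}}w_j\,q^{2(\Lambda-j)},\qquad X_w=\sum_{j\text{ answer}}w_j\,q^{2(\Lambda-j)}.$$

Both numbers lie in $[0,R)$. A play with words $w^0$ and $w^1$ receives a pickup at position $R+X_{w^0}$ and time $2R+T_{w^0}$, and a delivery at position $R+X_{w^1}$ and time $4R+T_{w^1}$. Set $T(2n+1)=7R$. The required part of property 1 follows directly from (1).

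Suppose that two words of the same prover first differ at position $j$, and let $b=q^{2(\Lambda-j)}$. Write $\Delta T$ and $\Delta X$ for the differences of their times and positions. The symbols after position $j$ contribute at most

$$(q-1)\frac{b-1}{q^2-1}<\frac b{q+1}$$

in absolute value to either difference. The difference that involves position $j$ therefore exceeds $qb/(q+1)$ in absolute value, and the other is below $b/(q+1)$. Hence

$$|\Delta T|>q\,|\Delta X|\ \text{ if } j \text{ is a question position},\qquad |\Delta X|>q\,|\Delta T|\ \text{ if } j \text{ is an answer position}. \tag{4}$$

Assume (i). Two words produced by the same strategy are equal or first differ at a question position. By (4), the pickups of $S$ are pairwise comparable under $\preceq$, and so are its deliveries. Visiting all these nodes in order of time gives (ii). Clearly (ii) implies (iii).

Assume (iii). Any two nodes of the route satisfy $|\Delta X|\le q|\Delta T|$. By (4), no two words of the same prover in $S$ first differ at an answer position. Consequently, two such words that have the same question symbols before an answer position $j$ also agree at $j$. Let the prover give this common symbol on those questions, and any symbol on questions that do not occur in $S$. The resulting strategies produce all plays of $S$. □

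The number of rounds plays no role in Proposition 1. The number of requests depends only on the number of plays.

## 4 Decoding Low-Degree Polynomials

This section analyzes the step that is repeated at every level of the game. Let $\mathbb F$ be the field with $q$ elements. Degree means total degree unless stated otherwise. We use the Schwartz–Zippel lemma: a nonzero polynomial of degree $D$ vanishes on at most a fraction $D/a$ of a product of sets that each have at least $a$ elements.

The *agreement* of two functions on $\mathbb F^k$ is the fraction of points at which they are equal. Let $\operatorname{agr}_D(f)$ be the largest agreement of $f$ with a polynomial of degree at most $D$. We need the following consequence of Theorem 1.5 of Harsha et al. (2024), which sharpens a theorem of Arora and Sudan (2003).

**Theorem 2 (line-point test).** There are absolute constants $C\ge1$ and $\theta\in(0,1]$ such that the following holds for every finite field $\mathbb F$, all $k\ge2$ and $D\ge1$, and every $f:\mathbb F^k\to\mathbb F$. If every affine line $\ell$ is assigned a polynomial $P_\ell$ of degree at most $D$ on $\ell$, then for a uniform line $\ell$ and a uniform point $z\in\ell$,

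$$\Pr[f(z)=P_\ell(z)]\le\operatorname{agr}_D(f)+C(D/q)^\theta .$$

Fix distinct $\zeta_1,\dots,\zeta_4\in\mathbb F$ and put

$$Z(s)=\prod_{j=1}^4(s-\zeta_j),\qquad \mathcal T=\{(s,v)\in\mathbb F^2: Z(s)\neq0\}.$$

A *claim* consists of four points $u_j\in\mathbb F^k$, not necessarily distinct, and four values $y_j\in\mathbb F$. A polynomial $P$ *satisfies* the claim if $P(u_j)=y_j$ for all $j$. Let $U:\mathbb F\to\mathbb F^k$ and $Y:\mathbb F\to\mathbb F$ be the polynomial maps of degree at most $3$ with $U(\zeta_j)=u_j$ and $Y(\zeta_j)=y_j$. For $L=(p,p')\in\mathbb F^k\times\mathbb F^k$, define

$$\gamma_L(s,v)=U(s)+Z(s)(p+vp'). \tag{5}$$

This map has degree at most $5$, and $\gamma_L(\zeta_j,v)=u_j$ for every $v$.

**Lemma 1.** There is an absolute constant $c_1\in(0,1/2]$ such that the following holds whenever $q$ exceeds an absolute constant, $k\ge2$ and $1\le D\le q^{1/4}$. To each $f:\mathbb F^k\to\mathbb F$ and $z\in\mathbb F^k$ one can assign a polynomial $\operatorname{Dec}_D(f,z)$ of degree at most $D$ so that, for every claim and every family $(g_L)$ of bivariate polynomials of degree at most $D$,

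$$\Pr\big[f(z)=Y(s)+Z(s)g_L(s,v)\ \text{ and }\ \operatorname{Dec}_D(f,z)\text{ violates the claim}\big]\le q^{-c_1}. \tag{6}$$

Here $L$ and $(s,v)\in\mathcal T$ are independent and uniform, and $z=\gamma_L(s,v)$.

**Proof.** Let $\eta=q^{-1/4}$, and let $\mathcal L$ be the list of polynomials of degree at most $D$ whose agreement with $f$ is at least $\eta$. Two distinct members have agreement at most $D/q\le\eta^2/4$. If there were $l=\lfloor2/\eta\rfloor+1$ members, the points where one of them equals $f$ would make up a fraction at least

$$l\eta-\binom l2\frac{\eta^2}{4}>2-\frac34>1$$

of $\mathbb F^k$. Thus $|\mathcal L|\le2/\eta$.

Call $z$ *explained* if $P(z)=f(z)$ for some $P\in\mathcal L$. In that case, let $\operatorname{Dec}_D(f,z)$ be the first such $P$ in a fixed order. Otherwise let it be the zero polynomial. We bound the event in (6) separately for explained and unexplained points.

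Suppose that the event occurs with $z$ explained. Then, for some $P\in\mathcal L$ that violates the claim, the polynomial $P\circ\gamma_L-Y-Zg_L$ vanishes at $(s,v)$. This polynomial has degree at most $5D$. It is nonzero because its restriction to $s=\zeta_j$ is the constant $P(u_j)-y_j$, which is nonzero for some $j$. A union bound over $\mathcal L$ shows that this case has probability at most

$$\frac2\eta\cdot\frac{5D}{q-4}=O(q^{-1/2}).$$

For the other case, form $f'$ from $f$ by assigning independent uniform values to the explained points. Fix a polynomial $P$ of degree at most $D$. It equals $f'$ at fewer than $\eta q^k$ unexplained points: there are no such points if $P\in\mathcal L$, and otherwise the definition of $\mathcal L$ applies. By Hoeffding's inequality, $P$ equals $f'$ at more than $(\eta+1/q)q^k$ explained points with probability at most $\exp(-2q^{k-1/2})$. The number of polynomials is at most $q^{(D+1)^k}\le\exp(q^{k/2}\ln q)$. Since $k\ge2$, the product of these two bounds is below $1$. We may therefore fix $f'$ with $\operatorname{agr}_D(f')\le3\eta$.

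Now fix $s$. Since $Z(s)\ne0$, the map $v\mapsto\gamma_L(s,v)$ has a uniform base point and an independent uniform direction. The direction is zero with probability at most $1/q$. Otherwise the map parametrizes a uniform line, on which $Y(s)+Z(s)g_L(s,v)$ is a polynomial of degree at most $D$. Its agreement with $f'$ on that line is at most the agreement of the best polynomial for the line. As $f=f'$ at unexplained points, Theorem 2 bounds the probability of this case by

$$1/q+3\eta+Cq^{-3\theta/4}.$$

The two cases sum to $O(q^{-\theta/4})$, so any positive rational $c_1\le\theta/8$ will do. □

The decoded polynomial depends only on $f$ and $z$, and not on the claim. As in Dinur et al. (2015), this will allow the errors of successive levels to be added.

## 5 A Two-Prover Game for 3-Coloring

At each level of the game, one prover evaluates a polynomial at a random point. That point lies on a surface (5) through the points of the current claim. The other prover is told the surface, but not the point, and takes responsibility for the polynomial on the surface. This polynomial is rewritten with about the square root of its degree, and the roles are exchanged.

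### 5.1 Parameters

Let $G=(V,E)$ have $N$ vertices. Choose integers $m\ge1$ and $h\ge2$ with $h^m\ge N$. Let $q$ be a power of $3$ with

$$q\ge\max\{q_0,(mh)^{100}\}, \tag{7}$$

where $q_0$ is a sufficiently large absolute constant. Choose $H\subset\mathbb F$ with $|H|=h$, and identify $V$ with a subset of $H^m$. Let $Z_H(s)=\prod_{a\in H}(s-a)$, which we apply to vectors coordinatewise. Let $\hat E(x,x')$ be the polynomial in $2m$ variables, of degree less than $h$ in each, that equals $1$ when $\{x,x'\}\in E$ and $0$ elsewhere on $H^{2m}$.

Let $r\ge2$ be the least integer with $2^{2^{r-2}}\ge mh$, and put $\ell_i=2^{2^{r-1-i}}$ for $1\le i<r$. Then

$$mh\le\ell_1\le(mh)^2,\qquad \ell_i=\ell_{i+1}^2\ \ (i\le r-2),\qquad \ell_{r-1}=2,\qquad r\le3+\log\log(mh). \tag{8}$$

Level $i\in\{1,\dots,r\}$ has a degree $d_i$ and a dimension $k_i$. Set $d_i=80\ell_i$ for $i<r$ and $d_r=1$. Set $k_1=4m+1$, $k_i=5$ for $1<i<r$, and $k_r=\kappa+2$, where the constant $\kappa$ is the number of nonconstant monomials in $s,v$ of degree at most $800$.

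Consecutive levels are linked by maps $\Phi_i:\mathbb F^2\to\mathbb F^{k_{i+1}}$ of degree $e_i$. For $i\le r-2$, let

$$e_i=20\ell_{i+1},\qquad \Phi_i(s,v)=(s,s^{e_i},v,v^{e_i},0).$$

Let $e_{r-1}=800$, and let $\Phi_{r-1}$ list the $\kappa$ monomials followed by two zeros.

**Lemma 2.** For $i<r$, every bivariate polynomial $g$ of degree less than $5d_i$ can be written as $\tilde g\circ\Phi_i$ with $\deg\tilde g\le d_{i+1}$.

**Proof.** If $i\le r-2$, then $5d_i=e_i^2$. Writing each exponent of $g$ with two digits in base $e_i$ gives a polynomial $\tilde g$ of degree at most $4(e_i-1)\le d_{i+1}$. If $i=r-1$, then $5d_i=800$, and $g$ is an affine function of the listed monomials. □

We fix one such $\tilde g$ for each $g$.

### 5.2 Rules of the game

A seed is a sequence

$$\omega=(\tau,L_1,t_1,\dots,L_r,t_r),$$

where $\tau=(x,x')\in\mathbb F^m\times\mathbb F^m$, $L_i=(p_i,p_i')\in\mathbb F^{k_i}\times\mathbb F^{k_i}$ and $t_i=(s_i,v_i)\in\mathcal T$. Probabilities refer to a uniform seed. For $1\le i\le r$, let $\omega_{<i}$ be the part of $\omega$ preceding $L_i$, and let $\omega_i=(\omega_{<i},L_i)$. In particular, $\omega_i$ does not contain $t_i$.

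Each level $i$ has a claim in $\mathbb F^{k_i}$ whose points depend only on the seed. Writing $\mathbb F^{k_1}=\mathbb F^m\times\mathbb F^m\times\mathbb F^{2m}\times\mathbb F$, the points of claim $1$ are

$$(x,0,0,0),\qquad(x',0,0,0),\qquad(x,x',0,0),\qquad(x,x',Z_H(\tau),0). \tag{9}$$

For $i<r$, all four points of claim $i+1$ equal $\Phi_i(t_i)$. Let $\gamma_i$ be the map (5) defined by $L_i$ and the points of claim $i$, and put $\mathbf z_i=\gamma_i(t_i)$. Since $p_i$ is uniform and $Z(s_i)\ne0$,

$$\mathbf z_i\text{ is uniform on }\mathbb F^{k_i}\text{ and independent of }\omega_{<i}. \tag{10}$$

The game has rounds $0,\dots,r+1$, and round $i$ is addressed to prover $i \bmod 2$. All symbols are elements of $\mathbb F$.

| Round | Question | Answer |
|---|---|---|
| $0$ | $\tau$ | $\alpha_0,\alpha_0'$ |
| $1$ | $\mathbf z_1$ | $\alpha_1$ |
| $2\le i\le r$ | the entries of $\omega_{i-1}$ not yet sent to this prover, then $\mathbf z_i$ | $\alpha_i$ |
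| $r+1$ | the entries of $\omega_r$ not yet sent to this prover | $\beta,\beta'$ |

The answers determine the values of the claims. In the order of (9), the values of claim $1$ are

$$\alpha_0,\qquad\alpha_0',\qquad\alpha_0,\qquad\alpha_0+\hat E(\tau)\big((\alpha_0-\alpha_0')^2-1\big). \tag{11}$$

For $i=1,\dots,r$, let $Y_i$ interpolate the values of claim $i$ as in Section 4, and put

$$\hat y_i=\frac{\alpha_i-Y_i(s_i)}{Z(s_i)}. \tag{12}$$

For $i<r$, all four values of claim $i+1$ equal $\hat y_i$. The play is accepted if

$$\hat y_r=\beta+\beta'v_r. \tag{13}$$

There are $r+4$ answer symbols. For any seed and any choice of the other answers, exactly one value of $\alpha_r$ satisfies (13). Each seed therefore has exactly

$$K=q^{r+3}$$

accepted plays.

Call a seed *regular* if it meets three conditions:

- (R1) the first coordinates $x_1,x_1'$ of $x,x'$ are distinct and lie outside $H$;
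- (R2) the last coordinate of $\mathbf z_i$ is nonzero for every $i<r$;
- (R3) the last two coordinates of $p_r$ and $p_r'$ form an invertible $2\times2$ matrix.

These conditions fail with probability at most $(2h+1)/q$, $(r-1)/q$ and $2/q$, respectively. By (7) and (8), at least half of the seeds are regular. Let $\mathcal A$ be the set of accepted plays with regular seeds, and let $n=|\mathcal A|$. There are then $n/K$ regular seeds.

### 5.3 Colorable graphs

One winning pair of strategies would give one long route. To serve every request, we need a family of pairs that produces every play of $\mathcal A$.

**Proposition 2.** If $G$ is 3-colorable, there are $K$ pairs of strategies, each accepted on every seed, such that every play of $\mathcal A$ is produced by exactly one of them.

**Proof.** We define one pair for each vector

$$\mu=(\mu_0,\mu_0',\mu_1,\dots,\mu_{r-1},\mu_r,\mu_r')\in\mathbb F^{r+3}.$$

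Take a proper coloring with colors in the subfield $\mathbb F_3$. Extend it to a polynomial $A_0$ on $\mathbb F^m$ of degree less than $h$ in each variable, and put

$$A(x)=A_0(x)+(\mu_0+\mu_0'x_1)Z_H(x_1).$$

Then $A$ agrees with the coloring on $V$ and has degree at most $2mh$. Distinct elements of $\mathbb F_3$ differ by $\pm1$. Hence the left side of the identity

$$\hat E(\tau)\big((A(x)-A(x'))^2-1\big)=\sum_{j=1}^{2m}Z_H(\tau_j)B_j(\tau) \tag{14}$$

vanishes on $H^{2m}$, and it has degree at most $6mh$. The polynomials $B_j$, of degree at most $6mh-h$, are obtained by dividing it successively by $Z_H(\tau_1),\dots,Z_H(\tau_{2m})$. The remainder is zero because it vanishes on $H^{2m}$ and has degree less than $h$ in each variable. Define

$$W_1(x,x',\xi,\xi_0)=A(x)+\sum_{j=1}^{2m}\xi_jB_j(x,x')+\mu_1\xi_0 .$$

This polynomial does not depend on the seed and has degree at most $6mh\le d_1$. In round $0$, the answer is $(\alpha_0,\alpha_0')=(A(x),A(x'))$. By (9), (11) and (14), $W_1$ satisfies claim $1$.

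Suppose inductively that $W_i$ has degree at most $d_i$, satisfies claim $i$ and, if $i\ge2$, depends on the seed only through $\omega_{i-1}$. The prover of round $i$ can then answer $\alpha_i=W_i(\mathbf z_i)$. The polynomial $W_i\circ\gamma_i-Y_i$ vanishes identically when $s=\zeta_j$, so

$$W_i\circ\gamma_i=Y_i+Zg_i$$

for a bivariate polynomial $g_i$ of degree less than $5d_i$. Equation (12) gives $g_i(t_i)=\hat y_i$. Since $Y_i$ interpolates values of $W_i$ at points determined by $\omega_{<i}$, the polynomial $g_i$ depends on the seed only through $\omega_i$.

If $i+1<r$, let $W_{i+1}$ be $\tilde g_i$ plus $\mu_{i+1}$ times the last variable. If $i+1=r$, let it be $\tilde g_i$ plus the linear form with coefficients $\mu_r,\mu_r'$ in the last two variables. The added terms vanish on the image of $\Phi_i$. Thus $W_{i+1}(\Phi_i(t_i))=\hat y_i$, and Lemma 2 completes the induction.

The polynomial $W_r$ is affine. Let $W$ be its linear part. The interpolating maps of claim $r$ are constant, so $g_r(s,v)=W(p_r)+vW(p_r')$. In the last round the prover knows $\omega_r$ and answers $\beta=W(p_r)$ and $\beta'=W(p_r')$. Then (13) holds.

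Finally, fix a regular seed. We show that the answers determine $\mu$. The pair $(\alpha_0,\alpha_0')$ is an affine function of $(\mu_0,\mu_0')$ with determinant $Z_H(x_1)Z_H(x_1')(x_1'-x_1)$, which is nonzero by (R1). For $1\le i<r$, once the entries of $\mu$ before $\mu_i$ are known, $\alpha_i$ is a known constant plus $\mu_i$ times the last coordinate of $\mathbf z_i$. By (R2), this determines $\mu_i$. By (R3), the pair $(\beta,\beta')$ then determines $(\mu_r,\mu_r')$. The $K$ vectors $\mu$ thus produce $K$ distinct accepted plays on this seed, which are all of its accepted plays. □

### 5.4 Non-colorable graphs

Put $c_2=c_1/2$.

**Proposition 3.** If $G$ is not 3-colorable, every pair of strategies is accepted with probability at most $q^{-c_2}/2$. In particular, it produces at most $q^{-c_2}n/K$ plays of $\mathcal A$.

**Proof.** Fix a pair of strategies. We first record what the answers can depend on.

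For $2\le i\le r$, everything sent to the prover of round $i$ before $\mathbf z_i$ is a function of $\omega_{i-1}$. This includes its earlier points $\mathbf z_{i-2},\mathbf z_{i-4},\dots$, which are determined by the seed up to $t_{i-2}$. The point $\mathbf z_{i-1}$ was sent to the other prover. Hence

$$\alpha_i=f_i(\mathbf z_i)$$

for a function $f_i:\mathbb F^{k_i}\to\mathbb F$ determined by $\omega_{i-1}$. Likewise, $\alpha_1=f_1(\mathbf z_1)$ for a fixed function $f_1$, and $(\beta,\beta')$ is determined by $\omega_r$. By (11) and (12), the points and values of claim $i$ are determined by $\omega_{<i}$.

Let $D_r=1$ and $D_i=e_iD_{i+1}$ for $i<r$. Since $20\ell_i\le\ell_i^6$ and $\prod_{i=2}^{r-1}\ell_i\le\ell_1$, relations (7) and (8) give

$$D_i\le D_1=800\prod_{j=2}^{r-1}(20\ell_j)\le800\,\ell_1^6\le(mh)^{22}\le q^{1/4}.$$

We may therefore define $P_i=\operatorname{Dec}_{D_i}(f_i,\mathbf z_i)$. Let $\mathcal E_i$ be the event that $P_i$ satisfies claim $i$, and let $\mathcal E_{r+1}$ be the event that the play is accepted. We show that

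$$\Pr[\mathcal E_{i+1}\setminus\mathcal E_i]\le q^{-c_1}\qquad(i=1,\dots,r). \tag{15}$$

For $i<r$, condition on $\omega_{<i}$ and on $\mathbf z_{i+1}$. This fixes $f_i$ and claim $i$. By (10), applied at level $i+1$, the pair $(L_i,t_i)$ remains uniform. The polynomial

$$g_{L_i}=\operatorname{Dec}_{D_{i+1}}(f_{i+1},\mathbf z_{i+1})\circ\Phi_i$$

has degree at most $D_i$. Under the conditioning it depends only on $L_i$, because $f_{i+1}$ is determined by $\omega_i$. The event $\mathcal E_{i+1}$ says that $g_{L_i}(t_i)=\hat y_i$, or equivalently that

$$f_i(\mathbf z_i)=Y_i(s_i)+Z(s_i)g_{L_i}(t_i).$$

Lemma 1 now gives (15). For $i=r$, condition on $\omega_{<r}$ and apply Lemma 1 with $g_{L_r}(s,v)=\beta+\beta'v$.

It remains to bound $\Pr[\mathcal E_1]$. Condition on $\mathbf z_1$. This fixes $P_1$ and, by (10), leaves $\tau$ uniform. Put $A(x)=P_1(x,0,0,0)$ and

$$\Delta(\tau)=P_1(x,x',Z_H(\tau),0)-P_1(x,x',0,0)-\hat E(\tau)\big((A(x)-A(x'))^2-1\big).$$

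By (9) and (11), the event $\mathcal E_1$ implies $\Delta(\tau)=0$.

Suppose that $\Delta$ were the zero polynomial. Its first two terms cancel on $H^{2m}$, so $A(x)-A(x')=\pm1$ for every edge $\{x,x'\}$. In each connected component, subtract from $A$ its value at one vertex. The resulting values lie in $\mathbb F_3$ and form a proper 3-coloring, which is a contradiction. Thus $\Delta$ is nonzero. Its degree is at most $4mhD_1\le q^{1/2}$, so $\Pr[\mathcal E_1]\le q^{-1/2}$.

Combining this with (15) and using $r\le3+\log\log q$, we obtain

$$\Pr[\mathcal E_{r+1}]\le q^{-1/2}+rq^{-c_1}\le q^{-c_2}/2$$

for $q\ge q_0$. The last assertion follows because there are at most $2n/K$ seeds. □

### 5.5 Proof of Theorem 1

A seed consists of

$$\Lambda_0=2m+\sum_{i=1}^r(2k_i+2)=O(m+r)$$

field elements. No entry of the seed is sent twice to the same prover, so each word has length at most $\Lambda_0+\sum_ik_i+r+4\le2\Lambda_0$. The number of seeds lies between $q^{\Lambda_0-r}$ and $q^{\Lambda_0}$, and at least half of them are regular. Since each regular seed contributes $q^{r+3}$ plays,

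$$N\le q^m\le q^{\Lambda_0}\le n\le q^{2\Lambda_0}. \tag{16}$$

The field can be constructed by exhaustive search, $\hat E$ can be evaluated by interpolation, and $\mathcal A$ can be listed by testing all plays. All of this takes time polynomial in $n$ and requires no knowledge of a coloring.

Apply Proposition 1 to $\mathcal A$ with $\Lambda=2\Lambda_0$, and put $\Gamma=\lfloor q^{c_2}\rfloor\le q$. Then $R=q^{4\Lambda_0}\le n^4$, which completes property 1. Properties 2 and 3 follow from Propositions 2 and 3.

For (a), take $m=\lceil\log\log N\rceil$ and $h=\lceil N^{1/m}\rceil$, and let $q$ be the least power of $3$ satisfying (7). Then $r=O(m)$ and $\log q=\Theta((\log N)/m)$. By (16),

$$\log n=O(m\log q)=O(\log N),$$

so the reduction runs in polynomial time. Since $n\ge N$, we also have $\log n=O(\log q\cdot\log\log n)$, which gives the stated bound on $\Gamma$. These parameters also yield the game described in the introduction.

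For (b), we may assume that $\varepsilon$ is rational. Take $m=1$, $h=N$ and $q=3^{\lceil N^{\varepsilon/2}\rceil}$, which satisfies (7) for large $N$. Then

$$\log n=O(\log q\cdot\log\log N)=O(N^\varepsilon).$$

As $n\ge q$, we have $\log\log\log n\ge\frac12\log\log N$ for large $N$. Hence $\log n=O(\log q\cdot\log\log\log n)$ with a constant that does not depend on $\varepsilon$, and the bound on $\Gamma$ follows. □

## 6 Consequences for Algorithms and Lower Bounds

In this section, $\varphi(n)=n^{c/\log\log n}$ with $c=c_0/5$. The same proofs work with part (b) of Theorem 1 in place of part (a). They show that the tasks of Corollaries 1 and 3 have no polynomial-time algorithm even for $\varphi(n)=n^{c/\log\log\log n}$, unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{N^\varepsilon})$.

### 6.1 Solutions, relaxations and pricing

**Corollary 1.** Under either objective, each of the following tasks is NP-hard on line instances whose positions and times are at most $7n^4$:

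1. approximating $z^*$, $z_1$ or $z_2$ within a factor $\varphi(n)$;
2. finding a solution of value at most $\varphi(n)z^*$, even if its routes need only be feasible at speed $\varphi(n)$;
3. given $\pi\ge0$, distinguishing the case where no feasible route has negative reduced cost from the case where some feasible route has a prize of at least $\varphi(n)$ times its cost.

**Proof.** Use the instances of Theorem 1(a). Every pickup is earlier than every delivery, so no request can be repeated and $z_1=z_2$. Let $(C^-,C^+)$ be $(1,1)$ for the fleet objective and $(2R,7R)$ for the distance objective. By property 1, every route costs at least $C^-$ and every feasible route costs at most $C^+$.

If $G$ is 3-colorable, then $z_1\le z^*\le KC^+$. Otherwise, summing the constraints of (2) and using property 3 gives $\sum_\rho\lambda_\rho\ge K\Gamma$, so

$$z^*\ge z_1\ge K\Gamma C^- .$$

The same lower bound holds for solutions whose routes are feasible at speed $\Gamma$. For large $n$, the ratio between the two cases is at least $2\Gamma/7>\varphi(n)^2$. Since 3-coloring is NP-complete, this proves the first two statements.

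For the third, give every request the dual value $\pi_i=K\Gamma C^-/n$. If $G$ is 3-colorable, some feasible route has prize $\Gamma C^-\ge\varphi(n)C^+$. Otherwise, every feasible route has prize at most $C^-$. □

Thus, unless P = NP, every polynomial-time pricing heuristic misses all improving columns for some dual vector, although a column exists whose prize exceeds its cost by an almost polynomial factor.

### 6.2 Tractable lower bounds

A *certificate system* is a polynomial-time procedure that checks certificates for statements of the form $z^*\ge b$ and never accepts a false statement. An example is a branch-and-cut tree for a compact formulation, with dual solutions at its leaves and a checkable derivation of each cut.

**Corollary 2.** The following statements hold under either objective.

1. Unless P = NP, every lower bound on $z^*$ computable in polynomial or pseudo-polynomial time is smaller than $z_1/\varphi(n)$ on infinitely many line instances.
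2. Unless NP = coNP, no certificate system has polynomial-length certificates for a bound of at least $z_1/\varphi(n)$ on all line instances.

**Proof.** The instances of Theorem 1(a) have polynomially bounded data. If $G$ is not 3-colorable, then $z_1/\varphi(n)>KC^+$. If $G$ is 3-colorable, no valid lower bound exceeds $KC^+$. A procedure that reaches $z_1/\varphi(n)$ on all but finitely many instances would therefore decide 3-colorability in polynomial time. Short certificates for such a bound would place non-3-colorability in NP. □

The first statement covers every relaxation of the route set whose master problem can be solved in pseudo-polynomial time, including any cuts generated within that time. In contrast, (3) shows that $z_1$ is always within a logarithmic factor of the optimum.

### 6.3 Problems without customer time windows

Fixed service times are convenient in the reduction, but other constraints can take their place.

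**Corollary 3.** The following problems are NP-hard to approximate within $\varphi(n)$:

1. uncapacitated pickup and delivery in the Manhattan plane, under either objective, with distinct origin and destination depots, a limit on route length and no customer time windows;
2. finding a cheapest tour for a single capacitated vehicle, with unit loads, no transfers, no time windows, and asymmetric costs in $\{0,1\}$ that satisfy the triangle inequality.

**Proof.** Start from the instances of Theorem 1(a). For the first problem, place node $i$ at the point $(T(i)+X(i),\,T(i)-X(i))$. The Manhattan distance from $i$ to $j$ is

$$2\max\{|T(j)-T(i)|,\ |X(j)-X(i)|\}\ \ge\ 2\big(T(j)-T(i)\big),$$

with equality exactly when $i\preceq j$. The right sides sum to $14R$ along any route. With the length limit $14R$, the feasible routes are therefore those of the line instance, and each has length $14R$. The gap $\Gamma$ is preserved under both objectives.

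For the second problem, use node $0$ as the only depot and set $Q=n/K$. Give arc $(i,j)$ cost $0$ if $i\preceq j$ and cost $1$ otherwise. Transitivity gives the triangle inequality. If $G$ is 3-colorable, performing the $K$ routes one after another costs at most $K$.

Suppose that $G$ is not 3-colorable, and consider a tour of cost $J$. The return to the depot costs $1$, so the customer visits split into at most $J$ consecutive *runs*, each ordered by $\preceq$. Take two runs, possibly equal. The requests picked up in the first and delivered in the second, if there are any, form the request set of a feasible route of the line instance. There are thus at most $Q/\Gamma$ of them.

Let $b=\lfloor\sqrt\Gamma\rfloor$, and group the runs into at most $\lceil J/b\rceil$ blocks of at most $b$ consecutive runs. A block delivers at most $Q$ requests that were on board when it began, and at most $b^2Q/\Gamma\le Q$ others. Hence $\lceil J/b\rceil\ge K/2$. Since $K\ge4$, we obtain $J\ge bK/4$. The gap $b/4$ exceeds $\varphi(n)^2$ for large $n$. □

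## 7 Conclusions

This paper has shown that the PDPTW and its set partitioning bounds are NP-hard to approximate within $n^{c/\log\log n}$, on instances that would be network flow problems without pairing. Unless P = NP, no polynomial-time bounding procedure can therefore come close to the worst-case quality of the elementary set partitioning bound. The result is asymptotic and the constant $c$ is very small, so it does not predict behavior on benchmark instances.

We have not proved hardness within a fixed power of $n$. For the fleet objective on line instances in which $i\preceq j$ for every pickup $i$ and delivery $j$, that power could not exceed $1/2$. Indeed, bipartite matching partitions the pickups into at most $z^*$ chains, and likewise the deliveries. Grouping requests by their pair of chains gives at most $\min\{n,(z^*)^2\}\le\sqrt n\,z^*$ feasible routes. Closing the remaining gap is an open problem, as is extending Corollary 3 to a single vehicle with symmetric costs.

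## References

P. Amireddy, A.R. Behera, S. Srinivasan, M. Sudan, and S.V. Willumsgaard. Ideals, Gröbner bases, and PCPs. Preprint, 2025.

G. Arnon, A. Chiesa, and E. Yogev. IOPs with inverse polynomial soundness error. In *Proceedings of FOCS*, 2023.

S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23:365–426, 2003.

N. Bansal, A. Blum, S. Chawla, and A. Meyerson. Approximation algorithms for deadline-TSP and vehicle routing with time-windows. In *Proceedings of STOC*, 2004.

N. Beerenwinkel, S. Beretta, P. Bonizzoni, R. Dondi, and Y. Pirola. Covering pairs in directed acyclic graphs. *The Computer Journal*, 58, 2015. arXiv:1310.5037.

E. Ben-Sasson, L. Goldberg, S. Kopparty, and S. Saraf. DEEP-FRI: Sampling outside the box improves soundness. In *Proceedings of ITCS*, 2020.

E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38:551–607, 2008.

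J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch (MIT Hardness Group). ETH is dead, long live SH. arXiv:2611.02650, 2026.

V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4:233–235, 1979.

G.B. Dantzig and D.R. Fulkerson. Minimizing the number of tankers to meet a fixed schedule. *Naval Research Logistics Quarterly*, 1:217–222, 1954.

I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20:413–504, 2011.

I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *Proceedings of STOC*, 2015. arXiv:1505.06362.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proceedings of STOC*, 2014. arXiv:1305.1979.

Y. Dumas, J. Desrosiers, and F. Soumis. The pickup and delivery problem with time windows. *European Journal of Operational Research*, 54:7–22, 1991.

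U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43:268–292, 1996.

U. Feige and J. Kilian. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57:187–199, 1998.

P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan. An improved line-point low-degree test. In *Proceedings of FOCS*, 2024. arXiv:2311.12752.

D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27:763–803, 1998.

S. Ropke and J.-F. Cordeau. Branch-and-cut-and-price for the pickup and delivery problem with time windows. Technical Report CIRRELT-2008-33, 2008.

J. Zhao and M. Xiao. Approximation and inapproximability of non-preemptive dial-a-ride. arXiv:2610.30021, 2026.
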